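# Learners as support vector machines: On kernels, landmarks, and memorization

Claude

*Autonomous unpublished manuscript*

**Abstract** A kernel machine predicts by comparing a new point with stored training examples. Balcan, Blum and Vempala showed that such comparisons already form a good set of features. We prove a converse that applies to arbitrary learning algorithms. Every efficiently computable normalized kernel can be re-encoded, with an inverse-polynomial change in its values, so that every efficient learner behaves like a support vector machine: its predictions depend on a new point only through the kernel values to certain training examples, and *those examples can be recovered, bit for bit, by querying the trained model*. The learner may use any polynomial number of examples and may output any circuit. The theorem is unconditional when the kernel is a black box. Under subexponential cryptographic assumptions of the kind used for obfuscation, it also holds when the learner has the kernel's code. It follows that for general kernels every efficient learner for margin $\gamma$ must memorize $\Omega(1/\gamma^2)$ complete examples, however large its sample, which matches the Perceptron. It also follows that the $O(1/(\varepsilon\gamma^2))$ unlabeled examples that Balcan et al. use to build features are optimal, even for methods that read the kernel's code.

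## 1. Introduction

Given a kernel $K$ and examples $x_1,\dots,x_n$, which we call *landmarks*, one can describe any point by the features
$$F_1(x)=(K(x,x_1),\dots,K(x,x_n)).$$
Balcan et al. (2006) proved that if the target has margin $\gamma$, then $O(1/(\varepsilon\gamma^2))$ random landmarks make it linearly separable with error $\varepsilon$. They also proved that a black-box method with no examples cannot succeed. They asked whether knowledge of a specific kernel can remove the need for examples, or at least reduce their number. For shift-invariant and polynomial kernels it can (Rahimi and Recht, 2007; Ahle et al., 2020).

Behind this lies a more basic question: is there any general way to use a kernel *other* than storing examples and comparing against them? A learner could inspect the kernel's code, draw a very large sample, and train a network that keeps only aggregate information. It could then compress or obfuscate the result. The lower bound of Balcan et al. says nothing about such a learner, which has both the code and the data.

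We show that there is no other general way. Take any efficient normalized kernel $K_0$ on $\{0,1\}^L$. We construct a kernel $K$ and a keyed randomized encoding $E$ of the inputs, with $K(E(z),E(z'))$ within any desired inverse polynomial of $K_0(z,z')$. Let any efficient algorithm receive $K$ and encodings of $z_1,\dots,z_n$, and output a predictor $h$. Our main result (Theorem 2) is the following.

> If $h$ predicts noticeably differently on encodings of two points $a$ and $b$, then the holder of the key can query $h$ and recover in full a training example $z_i$ whose kernel values with $a$ and $b$ differ.

So every distinction that the model draws is accounted for by an example that it has memorized. Repeating the extraction produces a set of "support vectors" for $h$, such that projecting a typical test point onto their span barely changes the prediction (Theorem 3). A lower bound on the number of landmarks needed for a task thereby becomes a lower bound on the memorization of every efficient learner.

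The main obstacle is positive semidefiniteness itself. It guarantees that good features exist without any landmarks, namely the Johnson-Lindenstrauss features, so no contradiction can come from the geometry of a true kernel. We therefore pass to a *false* kernel, containing a point at distance zero from both $a$ and $b$. Such a point cannot exist in Euclidean space, but the experiments we run on it cannot detect this. A fixed predictor must then treat it like $a$ and also like $b$.

### 1.1. Relation to representer theorems, memorization, and tracing

The classical representer theorem (Kimeldorf and Wahba, 1971; Schölkopf et al., 2001) places the minimizer of a regularized risk in the span of the data. Warmuth et al. (2014) obtain related conclusions from rotation invariance. Those results restrict the algorithm, whereas ours assumes only efficiency and chooses the presentation of the kernel. Known lower bounds on the number of support vectors (Cotter et al., 2013) assume that the predictor is a kernel expansion. Lower bounds on kernel evaluations (Cesa-Bianchi et al., 2015) assume black-box access. Section 5 uses block kernels of the kind found in that last work. For equivalence relations, the gap between comparing two objects and computing an invariant of one was studied by Fortnow and Grochow (2011).

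Brown et al. (2021) and Attias et al. (2024) show that memorization can be necessary for statistical reasons. That kind of necessity fades as the sample grows (Feldman et al., 2025). Ours is computational, and persists at every polynomial sample size.

The closest work in technique is that of Bun and Zhandry (2016) and Bun et al. (2024), who show that certain classes of encrypted thresholds are hard to learn privately. From them we take the idea of encrypting examples so that only a chosen function is revealed, and of attaching proofs that ciphertexts are well formed. Second-moment arguments with two challenge ciphertexts appear in Bun and Zhandry (2016) and Kowalczyk et al. (2016). Our search for an example follows linear traitor tracing (Boneh et al., 2006) and its binary-search form (Boyle et al., 2014; Nishimaki et al., 2016).

These methods do not apply directly to a kernel. The two-challenge step fails, as Remark 1 explains, and tracing queries must be realized by vectors of bounded length. Lemmas 1 and 2 overcome these two difficulties.

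### 1.2. Interpretation

Chaudhuri et al. (2011) pointed out that publishing a kernel expansion publishes training data. Our results say that, for general kernels, no efficient change of representation avoids this. Methods that dispense with examples must exploit the form in which a particular kernel and its inputs are written. Its approximate geometry and the ability to compute it are not enough.

The encoded kernels are artificial, and extraction uses the encoding key. We make no claim about, say, the Gaussian kernel on raw coordinates.

### 1.3. Outline of this paper

Section 2 sets up the two access models and states our assumption. Section 3 shows that an efficient predictor sees a point only through its kernel values to the training set. Section 4 replaces the training set by the examples that can be extracted from the predictor. Section 5 derives tight bounds for margin learning, and Section 6 concludes.

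## 2. Notation and definitions

A *kernel* is a function $K(x,x')=\langle\phi(x),\phi(x')\rangle$. Our kernels are normalized, meaning $K(x,x)=1$, and take rational values written in lowest terms. A distribution $P$ on labeled examples has *margin* $\gamma$ if some unit vector $w$ satisfies $\ell\langle w,\phi(x)\rangle\ge\gamma$ for all $(x,\ell)$ in its support.

Throughout, $L$ is the size parameter and "polynomial" means polynomial in $L$. A kernel is *efficient* if it is given by a polynomial-size circuit. All results hold for sufficiently large $L$, with a threshold that depends only on the polynomial bounds involved.

Let $\kappa$ be an efficient kernel on $M=\{0,1\}^s$, where $s\ge L$ is polynomial. Elements of $M$ are called *plaintexts*. An *encoding* of $\kappa$ is a randomly generated kernel $K$ on a cube $X=\{0,1\}^N$, together with a key for a randomized map $E:M\to X$, such that always
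$$K(E(a),E(b))=\kappa(a,b).$$
We require $K$ to be positive semidefinite on all of $X$.

In the *training experiment* we fix plaintexts $z_1,\dots,z_n$, generate $K$ and $E$, and give a learner access to $K$ and independent encodings $x_i=E(z_i)$. The learner outputs a function $h$ on $X$. It does not receive the key. It may receive any advice independent of the key, such as labels or even the $z_i$ themselves. We consider two models.

* **Black-box.** The kernel is an oracle. The learner makes polynomially many calls to it, and so does each evaluation of $h$. They are otherwise unrestricted. Holding the key means having an oracle for $E$.
* **White-box.** Generation, $K$ and $E$ take polynomial time. The learner is a polynomial-size randomized circuit that receives the circuit for $K$ and outputs a circuit $h$.

In both models we call such a learner *efficient*. The polynomials bounding $n$ and the learner may be chosen *after* the encoding scheme. In particular, the sample may be much larger than the description of $K$.

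The *landmark vector* of a plaintext $a$ is
$$(\kappa(a,z_1),\dots,\kappa(a,z_n))=F_1(E(a)).$$
For a fixed key and a fixed $h$, let $\mu_a$ be the distribution of $h(E(a))$. If $h$ is $\{0,1\}$-valued, let $\bar h(a)=\Pr[h(E(a))=1]$. These quantities determine the risk of $h$ on any distribution of freshly encoded examples.

The black-box results need no assumption. The white-box results use the following one.

**Assumption 1.** There is a constant $\xi>0$ such that the three polynomial-time primitives below exist. In each case, every polynomial-size distinguisher has advantage at most $2^{-\lambda^\xi}$ for all large values of the security parameter $\lambda$.

1. *Function-revealing encryption.* Given a circuit $f$ with two inputs, a generator outputs keys $\mathsf{ek},\mathsf{sk}$. For all messages and all coins,
$$\mathsf{Eval}(\mathsf{ek},\mathsf{Enc}(\mathsf{sk},m),\mathsf{Enc}(\mathsf{sk},m'))=f(m,m').$$
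If two polynomially long sequences satisfy $f(m_i,m_j)=f(m'_i,m'_j)$ for all $i,j$, then their encryptions are indistinguishable given $\mathsf{ek}$.
2. *Commitments* that are perfectly binding and computationally hiding.
3. *Non-interactive witness-indistinguishable proofs* for NP, with perfect completeness and perfect soundness. Proofs of one statement made from two different witnesses are indistinguishable.

The first primitive is private-key two-input functional encryption with one function key, where each message is encrypted for both inputs. Brakerski et al. (2016) build this from single-input functional encryption; see Bun et al. (2024) for a treatment with perfect correctness. Functional encryption in turn follows from indistinguishability obfuscation and standard primitives (Garg et al., 2013), and Jain et al. (2021) construct obfuscation from well-studied subexponential assumptions. The commitments follow from one-way permutations. The proofs follow from bilinear groups (Groth et al., 2012), or from obfuscation and one-way permutations (Bitansky and Paneth, 2015).

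## 3. A first representer theorem

In this section $\kappa$ is any efficient kernel on $M$, and $h$ may output up to $s$ bits. Thus $h$ may be a classifier or an entire feature map. We construct an encoding under which $\mu_a$ is essentially determined by the landmark vector of $a$.

Let $M^+$ be the disjoint union of $M$ and $M\times M$, coded by strings of length $2s+1$. We call a pair $B=(a,b)$ a *bridge*. Extend $\kappa$ to a symmetric function $f$ on $M^+$ by
$$f(m,m')=\kappa(m,m'),\qquad f((a,b),m)=\max\{\kappa(a,m),\kappa(b,m)\},\qquad f(B,B')=1 .$$
This function is generally not a kernel, because $f(B,a)=f(B,b)=1$ even when $\kappa(a,b)<1$. Bridges will occur only in the analysis. Put $\delta=2^{-3s-4L}$.

**The black-box encoding.** Let $\lambda=3s+4L$, and let $\sigma$ be a uniformly random permutation of $X=\{0,1\}^{2s+1+2\lambda}$. Call $x$ *valid* if $\sigma(x)=(m,r,0^\lambda)$ with $m\in M$ and $r\in\{0,1\}^\lambda$. On two valid points, $K$ returns the value of $\kappa$ on their plaintexts. On any other pair it returns $\mathbf 1[x=x']$. Set $E(m)=\sigma^{-1}(m,r,0^\lambda)$ with $r$ uniform.

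**The white-box encoding.** Choose a polynomial $\lambda$ with $\lambda^\xi\ge 3s+4L$, and generate $\mathsf{ek},\mathsf{sk}$ for $f$. Let $\mathsf{com}_1$ be a commitment to $\mathsf{sk}$ and $\mathsf{com}_2$ a commitment to the bit $0$. Following the device of Feige et al. (1999), associate with a ciphertext $\mathsf{ct}$ the NP statement:

> Either $\mathsf{ct}$ is an encryption of an element of $M$ under the key committed in $\mathsf{com}_1$, or $\mathsf{com}_2$ is a commitment to $1$.

A point of $X$ is a pair $(\mathsf{ct},\pi)$, and it is *valid* if $\pi$ is accepted as a proof of this statement. On two valid points, $K$ returns $\mathsf{Eval}(\mathsf{ek},\mathsf{ct},\mathsf{ct}')$. On any other pair it returns $\mathbf 1[x=x']$. The circuit for $K$ is built from $\mathsf{ek}$, $\mathsf{com}_1$ and $\mathsf{com}_2$. The encoder $E$ encrypts its argument and proves the first alternative.

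The second alternative is false. By perfect soundness and binding, every valid point therefore contains an encryption under $\mathsf{sk}$ of an element of $M$. So in both constructions $K$ is a pullback of $\kappa$ on the valid points and the identity kernel on the rest, with no interaction between the two parts. In particular, it is a kernel on all of $X$.

**Lemma 1.** *In either model, fix an efficient learner and a training sequence. If $a,b\in M$ have the same landmark vector, then*
$$\mathbb E\,\|\mu_a-\mu_b\|_2^2\le \mathrm{poly}(L)\cdot\delta,$$
*where the expectation is over the training experiment.*

*Remark 1.* Security of the encryption shows at once that $\mathbb E[\mu_a-\mu_b]$ is nearly zero. This is far too weak. A random linear feature $\langle g,\phi(x)\rangle$ has the same property, and is exactly what we must exclude. The usual way to control the second moment is to show that encodings of $(a,a)$ look like encodings of $(a,b)$. Here that is false, since one kernel evaluation tells them apart. The bridge lets us avoid this comparison.

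**Proof (Lemma 1):** For $u,v\in M$, consider the experiment that trains $h$, draws fresh encodings of $u$ and $v$, and accepts if $h$ gives the same output on both. Its acceptance probability is
$$p(u,v)=\mathbb E\langle\mu_u,\mu_v\rangle .$$

We define a *false* experiment in which $u$ and $v$ may also be bridges.

* In the black-box model, strings $\sigma^{-1}(B,r,0^\lambda)$ are declared valid, and the oracle uses $f$ in place of $\kappa$.
* In the white-box model, $\mathsf{com}_1$ commits to zeros, $\mathsf{com}_2$ commits to $1$, and all proofs use the second alternative.

Let $\nu_u$ be the distribution of the output of $h$ on an encoding of $u$ in the false experiment, and put $p'(u,v)=\mathbb E\langle\nu_u,\nu_v\rangle$. Write $\approx$ for equality up to $\mathrm{poly}(L)\delta$. We claim:

(I) $p(u,v)\approx p'(u,v)$ for $u,v\in M$.

(II) $p'(u,v)\approx p'(u',v')$ whenever the sequences $(z_1,\dots,z_n,u,v)$ and $(z_1,\dots,z_n,u',v')$ have the same matrix of $f$-values.

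In the white-box model, (I) follows from three changes. First make $\mathsf{com}_2$ a commitment to $1$; its opening is not used, so hiding applies. Next switch the $n+2$ proofs, one at a time, to the second witness. Finally make $\mathsf{com}_1$ a commitment to zeros; its opening is no longer used, so hiding applies again. The total change in acceptance probability is at most $(n+4)\delta$. For (II), the false experiment can be run from $\mathsf{ek}$ and the $n+2$ ciphertexts alone, so security of the encryption applies.

In the black-box model, compare each experiment with an ideal one. There the encodings are $n+2$ uniformly random distinct strings. The oracle answers according to the $f$-matrix on these strings and treats all other strings as invalid. The two experiments can be coupled to agree unless two of the strings $r$ coincide, or some other queried string has an image under $\sigma$ ending in $0^\lambda$. This has probability at most $\mathrm{poly}(L)2^{-\lambda}$. The ideal experiment depends only on the $f$-matrix, which gives both (I) and (II).

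Now let $B=(a,b)$. For every $i$ we have $f(a,z_i)=f(B,z_i)=f(b,z_i)$. Moreover, $f$ equals $1$ on each of the five pairs
$$(a,a),\quad(a,B),\quad(B,B),\quad(b,B),\quad(b,b).$$
Appending any of these pairs to the training sequence therefore gives the same $f$-matrix. By (II),
$$\mathbb E\|\nu_a-\nu_B\|_2^2=p'(a,a)-2p'(a,B)+p'(B,B)\approx0,$$
and the same holds with $b$ in place of $a$. Hence
$$\mathbb E\|\nu_a-\nu_b\|_2^2\le2\,\mathbb E\|\nu_a-\nu_B\|_2^2+2\,\mathbb E\|\nu_b-\nu_B\|_2^2\approx0 .$$
The left side equals $p'(a,a)-2p'(a,b)+p'(b,b)$, which involves no bridge. Applying (I) to each term proves the lemma. □

**Theorem 1.** *In either model, for every efficient learner and training sequence, the following holds with probability at least $1-2^{-L}$. For all $a,b\in M$ with the same landmark vector,*
$$\|\mu_a-\mu_b\|_1\le2^{-L}.$$

**Proof** By Cauchy-Schwarz, a violating pair has $\|\mu_a-\mu_b\|_2^2>2^{-s-2L}$. Apply Lemma 1, Markov's inequality, and a union bound over at most $2^{2s}$ pairs. The probability of any violation is at most $\mathrm{poly}(L)\,\delta\,2^{3s+2L}\le2^{-L}$. □

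Thus every efficiently constructed feature map with at most $s$ output bits is, up to negligible statistical error, a randomized function of $F_1$.

## 4. An improved theorem: extracting the landmarks

Theorem 1 allows $h$ to depend on all $n$ kernel values, and does not say that $h$ retains any particular example. We now show that it retains every example on which it noticeably depends. The plan is to move from $a$ to $b$ along a path on which the kernel values change one training example at a time. A small perturbation of the kernel makes room for such a path.

Fix an efficient kernel $K_0$ on $Z=\{0,1\}^L$, with feature map $\phi_0$ spanning a space $H_0$. Fix polynomially bounded integers $k\ge1$ and $1/\eta\ge2$. We identify $Z$ with $\{0,\dots,2^L-1\}$, and write $p\preceq z$ if $p$ is a prefix of $z$.

Let $e_p$ be orthonormal vectors indexed by the binary strings $p$ of length at most $L$, including the empty string $\emptyset$. Put $\omega_0=1-\eta$ and $\omega_j=\eta/L$ for $1\le j\le L$. In the space $H=H_0\otimes\mathrm{span}\{e_p\}$ define
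$$\psi(z)=\phi_0(z)\otimes\sum_{p\preceq z}\sqrt{\omega_{|p|}}\,e_p,\qquad g(a,p)=\phi_0(a)\otimes\frac{e_p}{\sqrt{\omega_{|p|}}}\qquad(z,a\in Z).$$
We call the vectors $g(a,p)$ *atoms*. They span $H$, and their inner products are rational and efficiently computable. The vector $\psi(z)=\sum_{p\preceq z}\omega_{|p|}\,g(z,p)$ has unit length, and
$$\langle g(a,p),\psi(z)\rangle=K_0(a,z)\,\mathbf 1[p\preceq z].\tag{1}$$

**Lemma 2.** *For each $y\in\{0,\dots,2^L\}$ there is a linear operator $C_y$ on $H$, of norm at most $2L^2/\eta$, such that*
$$\langle C_yv,\psi(z)\rangle=\mathbf 1[z<y]\,\langle v,\psi(z)\rangle\qquad\text{for all }v\in H,\ z\in Z.$$
*It maps each atom to an efficiently computable sum of at most $L$ atoms.*

**Proof** For a prefix $q$, let $R_q$ act on the second tensor factor by
$$R_qe_p=\begin{cases}e_p&\text{if }q\preceq p,\\ \sqrt{\omega_{|p|}/\omega_{|q|}}\;e_q&\text{if }p\text{ is a proper prefix of }q,\\ 0&\text{otherwise.}\end{cases}$$
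In these three cases it sends $g(a,p)$ to $g(a,p)$, $g(a,q)$ and $0$ respectively. By (1) and linearity,
$$\langle R_qv,\psi(z)\rangle=\mathbf 1[q\preceq z]\,\langle v,\psi(z)\rangle.$$
The operator $R_q$ is an orthogonal projection plus an operator of rank at most one, whose norm is $(\sum_{j<|q|}\omega_j/\omega_{|q|})^{1/2}\le\sqrt{L/\eta}$. Hence $\|R_q\|\le2L/\eta$. The set $\{z:z<y\}$ is a disjoint union of at most $L$ sets of the form $\{z:q\preceq z\}$. Let $C_y$ be the sum of the corresponding operators $R_q$. □

**The kernel.** The plaintext space $M=\{0,1\}^s$ contains a tagged copy of $Z$, on which we set $\mathrm{vec}(z)=\psi(z)$. Every other plaintext is a *probe*. A probe is read as a rational linear combination of atoms, and $\mathrm{vec}$ denotes that vector. If the string does not parse, or if the vector has squared length above $1/(1-\eta)$, we set $\mathrm{vec}=0$ instead. Define $\kappa(m,m)=1$ and
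$$\kappa(m,m')=(1-\eta)\langle\mathrm{vec}(m),\mathrm{vec}(m')\rangle\qquad(m\ne m').$$
This is a Gram matrix plus a nonnegative diagonal, so $\kappa$ is an efficient kernel. Let $K,E$ be its encoding from Section 3.

If distinct $z,z'\in Z$ have a longest common prefix of length $j$, then
$$\kappa(z,z')=(1-\eta)\,(1-\eta+\eta j/L)\,K_0(z,z').$$
So $|\kappa-K_0|\le2\eta$ on $Z$, and $\kappa$ vanishes wherever $K_0$ does. If $w$ has margin $\gamma$ under $K_0$, then $w\otimes e_\emptyset$ has margin $(1-\eta)\gamma$ under $\kappa$, and hence under $K$.

**The probes.** We use two kinds. First, for $S\subseteq Z$ with $|S|\le k$, put $F_S(z)=(\kappa(z,z'))_{z'\in S}$. If $z\in S$, let $\Pi_S(z)=z$. Otherwise let $\Pi_S(z)$ be a probe for the orthogonal projection of $\psi(z)$ onto the span of $\psi(S)$, with coefficients found by Gaussian elimination on the Gram system. This is the projection behind the mapping $F_2$ of Balcan et al. (2006).

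The plaintext $\Pi_S(z)$ can be computed from $S$ and $F_S(z)$, since $z\in S$ is signalled by an entry equal to $1$. It has the same kernel values on $S$ as $z$. Call a plaintext *simple* if it lies in $Z$ or has the form $\Pi_S(z)$. The vector of a simple plaintext has length at most $1$.

Second, let $a,b$ be simple plaintexts with vectors $u,v$, and put $T=8L^2/\eta^2$. For $0\le t<T$ and $0\le y\le2^L$, let $Q(t,y)$ be a probe for
$$u+\frac tT(v-u)+\frac1T\,C_y(v-u).$$
By Lemma 2 this vector has length at most $1+\eta/2$. It is admissible because $(1-\eta)(1+\eta/2)^2\le1$. For every $z\in Z$,
$$\kappa(Q(t,y),z)=(1-\eta)\left(\langle u,\psi(z)\rangle+\frac{t+\mathbf 1[z<y]}{T}\,\langle v-u,\psi(z)\rangle\right).\tag{2}$$

All these probes have descriptions of length polynomial in $L$, $k$, $1/\eta$ and the size of $K_0$. We take $s$ to be any polynomial large enough to hold them. It does not depend on the sample size.

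**Theorem 2.** *In either model there is a polynomial-time extractor with the following guarantee. It holds the key, knows $n$ and an inverse-polynomial $\tau$, and has only query access to $h$.*

*Let an efficient learner be trained on $z_1,\dots,z_n\in Z$, with $n\ge1$, and output $h:X\to\{0,1\}$. With probability at least $1-2^{-L}$ over training, the following holds for every pair $a,b$ of distinct simple plaintexts, and in particular for all distinct $a,b\in Z$. On input $(a,b)$, except with probability $2^{-L}$,*

1. *any output of the extractor is a training example $z_i$ with $\kappa(a,z_i)\ne\kappa(b,z_i)$;*
2. *if $|\bar h(a)-\bar h(b)|\ge\tau$, the extractor produces an output.*

**Proof** Assume the conclusion of Theorem 1. For an interval $I=[y,y')$ put
$$d_t(I)=\bar h(Q(t,y'))-\bar h(Q(t,y)).$$
This quantity is additive over adjacent intervals. Equation (2) and Theorem 1 give three facts.

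(a) The values of $\bar h$ at $Q(t,2^L)$ and $Q(t+1,0)$ differ by at most $2^{-L}$.

(b) The values at $a$ and $Q(0,0)$ differ by at most $2^{-L}$ unless $a$ is a training example. The same holds for $b$ and $Q(T-1,2^L)$.

(c) $|d_t(I)|\le2^{-L}$ unless $I$ contains a training example $z$ with $\langle v-u,\psi(z)\rangle\ne0$.

Let $\theta=\tau/(8nT)$. By sampling encodings, the extractor can estimate a difference of two values of $\bar h$ to within $\theta/2$, with failure probability $2^{-2L}$. Call the difference *visible* if its estimate has magnitude at least $\theta$.

The extractor first tests the two differences in (b). If one is visible, it outputs the corresponding endpoint $a$ or $b$. Otherwise, for each $t$, it descends the binary tree of dyadic intervals of $Z$, keeping only the intervals $I$ for which $d_t(I)$ is visible. It outputs the first singleton that it keeps. It gives up if more than $n$ intervals survive at one level. This takes polynomially many estimates, and except with probability $2^{-L}$ all of them are accurate. Assume that they are.

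A visible difference has true magnitude at least $\theta/2>2^{-L}$. By (c), every surviving interval contains a training example, so the extractor never gives up. By (b) and (c), any output $z$ is a training example. If $z\in\{a,b\}$, then one of $\kappa(a,z),\kappa(b,z)$ equals $1$ and the other is at most $1-\eta$. Otherwise (c) gives
$$\kappa(b,z)-\kappa(a,z)=(1-\eta)\langle v-u,\psi(z)\rangle\ne0.$$
This proves the first assertion.

For the second, suppose that neither difference in (b) is visible, so each has magnitude at most $3\theta/2$. Telescoping with (a) gives
$$\tau\le3\theta+T2^{-L}+\sum_{t<T}|d_t(Z)|.$$
Since $3\theta\le3\tau/8$ and $T2^{-L}\le\tau/4$, some $t$ satisfies $|d_t(Z)|\ge3\tau/(8T)=3\theta n$.

Let $n(I)$ be the number of distinct training examples in $I$. We construct a path from the root to a leaf whose interval at depth $j$ satisfies
$$n(I)\ge1\qquad\text{and}\qquad|d_t(I)|\ge3\theta\,n(I)-j2^{-L}.$$
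The root qualifies. If both halves of $I$ contain training examples, then by additivity of $d_t$ and $n(\cdot)$ one of them qualifies. If one half contains none, then by (c) the other qualifies. Every interval on the path has $|d_t(I)|\ge3\theta-L2^{-L}\ge2\theta$, so it is visible. The extractor therefore reaches a leaf. □

We can now collect the support vectors of an arbitrary model.

**Theorem 3.** *In the setting of Theorem 2, let $D$ be any distribution on $Z$ and let $\varepsilon$ be inverse-polynomial. Given the key, queries to $h$ and samples from $D$, one can compute in polynomial time a set $S$ such that, except with probability $2^{-\Omega(L)}$, every element of $S$ is a training example, and either $|S|=k+1$ or*
$$\Pr_{z\sim D}\big[\,|\bar h(z)-\bar h(\Pi_S(z))|\ge\tau\,\big]\le\varepsilon.$$
*In the second case $\bar h(\Pi_S(z))=G(F_S(z))$, where $G$ can be estimated in polynomial time using $S$, the key and $h$.*

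**Proof** Start with $S=\emptyset$. Repeatedly draw $z\sim D$. If $z\notin S$, run the extractor on $(z,\Pi_S(z))$ and add any output to $S$. Stop when $|S|=k+1$, or after $\lceil2L/\varepsilon\rceil$ consecutive draws with no output.

The plaintexts $z$ and $\Pi_S(z)$ have equal kernel values on $S$. By Theorem 2, each output is therefore a training example outside $S$. Suppose the current $S$ violates the displayed bound. Then each draw gives an output with probability at least $\varepsilon/2$, so we stop with this $S$ with probability at most $e^{-L}$. A union bound over the at most $k+1$ stages and the polynomially many extractor calls gives the first claim. The last claim holds because $\Pi_S(z)$ is computed from $S$ and $F_S(z)$. □

### 4.1. A few remarks on the hypotheses

Some perturbation of $K_0$ is necessary. If $\phi_0(z)=\phi_0(z')$, then under an exact encoding of $K_0$ the functions $K(E(z),\cdot)$ and $K(E(z'),\cdot)$ are identical. No queries can reveal which example was stored.

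The predictor must be a fixed function. A prediction service that remembers earlier test points can use them as new landmarks. The proof of Lemma 1 uses this hypothesis in the identity $p(u,v)=\mathbb E\langle\mu_u,\mu_v\rangle$.

The key must be withheld from the learner, which could otherwise make its own landmarks. For the same reason the white-box results fail for unbounded learners, which can open $\mathsf{com}_1$.

## 5. On the necessity of stored and unlabeled examples

We apply the theorems to a single base kernel. Take $L$ even. Write $z=(j,\ell,r)$, where $j$ is a *cluster* index of $L/2-1$ bits, $\ell\in\{-1,1\}$ is the label, and $r\in\{0,1\}^{L/2}$ is a record irrelevant to the task. Put
$$K_0(z,z')=\ell\ell'\,\mathbf 1[j=j'],$$
and construct $K,E$ as in Section 4 with $\eta=1/2$.

Let $\gamma\le1/4$ and $\varepsilon\le1/8$ be constant or inverse-polynomial, and set
$$J=\lfloor1/(4\gamma^2)\rfloor-1\ge1/(8\gamma^2).$$
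Draw $j=0$ with probability $1-8\varepsilon$, and otherwise draw $j$ uniformly from $\{1,\dots,J\}$. Draw $\ell$ and $r$ uniformly. Let $P$ be the distribution of $(E(z),\ell)$.

The normalized sum of the $J+1$ cluster directions has margin $1/\sqrt{J+1}\ge2\gamma$ under $K_0$. So $P$ has margin $\gamma$ under $K$. The same kernel serves for all $\gamma$ and $\varepsilon$.

**Corollary 1.** *In either model, let an efficient learner receive any polynomial number $n$ of examples from $P$ and output a classifier $h$. Except with probability $2^{-\Omega(L)}$, if $h$ has error at most $\varepsilon$, then a polynomial-time extractor with the key and queries to $h$ recovers at least $1/(16\gamma^2)$ distinct training plaintexts in full.*

*If the learner attains error $\varepsilon$ with probability at least $1/2$, then its hypotheses require $\Omega(L/\gamma^2)$ bits.*

**Proof** Read the output $1$ as the label $+1$. If the error is at most $\varepsilon$, then the average error over clusters $1,\dots,J$ is at most $1/8$. So at least $J/2$ of them have error at most $1/4$. For each such cluster $j$,
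$$\mathbb E_r\big[\bar h(j,1,r)-\bar h(j,-1,r)\big]\ge1/2.$$
The difference is at most $1$, so it is at least $1/4$ for at least a third of all $r$.

For each cluster, draw $2L$ values of $r$ and run the extractor on the pair $(j,1,r),(j,-1,r)$ with $\tau=1/4$. Except with probability $2^{-\Omega(L)}$, each accurate cluster gives an output. That output is a training example in cluster $j$, since examples in other clusters have kernel value $0$ with both inputs. This proves the first claim.

Now suppose that hypotheses have at most $W$ bits, and let $J'=\lceil J/2\rceil$. Fix the kernel, the key and the extractor's coins, all of which are independent of the training plaintexts. Each of the fewer than $2^{W+1}$ hypotheses then determines a list of outputs. Any $J'$ fixed distinct strings all occur in the sample with probability at most $(n2^{-L/2})^{J'}$. Hence
$$2^{W+1}\,(n2^{-L/2})^{J'}\ge1/3,$$
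which gives $W\ge J'(L/2-\log_2n)-3$. □

The kernel Perceptron stores at most $1/\gamma^2$ examples (see Freund and Schapire, 1999). So the number that it memorizes is optimal, up to a constant factor, among all efficient learners for general kernels.

**Corollary 2.** *In either model, let an efficient algorithm receive $n\le1/(256\,\varepsilon\gamma^2)$ examples from $P$, with or without labels, and output a feature map $F$ with at most $s$ output bits. With probability at least $1/2-2^{-L}$, every classifier applied to $F(x)$, linear or not, has error at least $2\varepsilon(1-2^{-L})$.*

**Proof** The expected number of examples outside cluster $0$ is $8\varepsilon n\le J/4$. By Markov's inequality, with probability at least $1/2$, at least $J/2$ of the clusters $1,\dots,J$ are unseen. These have total mass at least $4\varepsilon$.

Every point in an unseen cluster has landmark vector zero. By Theorem 1, the distributions of $F(x)$ under the two labels in such a cluster are within total variation distance $2^{-L}$. Every classifier therefore has error at least $(1-2^{-L})/2$ on that cluster. □

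The polynomial $s$ may be made as large as we wish when the kernel is constructed. The limit on output length can also be dropped if the features must have error $\varepsilon$ at a prescribed inverse-polynomial margin $\gamma'$. Indeed, as in Theorem 3 of Balcan et al. (2006), a random projection to $O(L/\gamma'^2)$ dimensions gives error at most $3\varepsilon/2$ at margin $\gamma'/2$, except with probability $2^{-L}$. Rescaling and rounding each coordinate to $O(\log L)$ bits preserves these classifications. Corollary 2 applies to the composed map once $s$ exceeds its output length.

So, for constant confidence, the $O(1/(\varepsilon\gamma^2))$ unlabeled examples used by Balcan et al. cannot be reduced by more than a constant factor by any general method, even one that reads the kernel's code.

## 6. Conclusions and open problems

Every efficient normalized kernel is close to one with an encoding under which all efficient learners are support vector machines in a precise sense. Their predictions are functions of kernel values to examples that they have memorized completely. For these kernels, the landmark mapping carries all the information that an efficiently constructed short representation can carry.

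The black-box statements are unconditional, while the white-box statements rest on Assumption 1. We do not know whether Theorem 2 holds for every $K_0$ under an assumption substantially weaker than functional encryption. Our kernels are also generated with a key, and it is open whether one explicit kernel with no setup can have the same property.

Finally, the function $G$ in Theorem 3 may use exact kernel values, which for some kernels let a few landmarks determine a point. A version in which $G$ is stable under small errors could turn approximation-theoretic bounds for natural kernels into bounds on memorization.
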